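# Universal Successor Feature Sets: Realizing Small-Space Environments Exactly in Finite POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A successor feature set records the discounted feature vectors that an agent can achieve, and so determines the optimal value of every linear reward. In a finite POMDP or predictive state representation (PSR), it comes from a finite Bellman equation. We ask which sets arise this way.

Consider an environment with finitely many actions and observations and bounded features. Suppose its probabilities and features can be computed to $n$ bits, from a history of length $n$, in work space $o(\sqrt n)$. It may have infinitely many states and infinite rank. We show that if its achievable set, for a rational discount, has nonempty interior, then that set is *exactly* the achievable set of a finite POMDP with rational parameters. In fact it is one Bellman backup away from the successor feature set of a universal POMDP, which depends only on the discount and the numbers of actions, observations, and features. This characterizes the full-dimensional achievable sets of rational POMDPs, and shows that rational PSRs have no others.

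As the discount tends to 1, the two models separate. The full-dimensional limit sets of rational PSRs are exactly the limits of computable sequences of polytopes that make at most $\mathrm{poly}(1/\epsilon)$ changes of size $\epsilon$. Some of these are not the limit set of any rational POMDP.

## 1 Introduction

We characterize the convex bodies that arise from successor feature sets. Brantley, Mehri, and Gordon (2021) introduced these sets so that one object could answer planning and imitation queries for all policies and all linear rewards. For a finite POMDP or PSR, their object is a convex set of matrices that solves

$$\Phi=\mathrm{conv}\bigcup_a\Big[F_a+\gamma\sum_o\Phi T_{ao}\Big].\tag{1}$$

Its projection $\Phi q_1$ lists the feature vectors achievable from the start state $q_1$. They left large environments for future work, and found that the main obstacle to scaling was representing $\Phi$ accurately.

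Both issues lead to one question: what can a finite equation of the form (1) describe? For prediction, the answer is restrictive. An environment has a finite PSR only if its matrix of history–test probabilities has finite rank, and even a Bayesian bandit fails this test. One might expect a similar restriction on successor feature sets, and hope that the remaining sets have a special geometry that a data structure could exploit.

We show that rank is no obstacle. Roughly, a finite POMDP can ask the agent to simulate a much larger environment, and can audit the simulation at random. The audits cost an honest agent exactly nothing. They cost a dishonest agent more than it gains, under every reward at once. As a result the two environments have the same achievable set, with no approximation error.

Our results concern sets with nonempty interior and models with rational parameters:

- One backup of a universal successor feature set yields the achievable set of any small-space environment with a given interface and discount (Theorem 1).
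- Finite POMDPs, finite PSRs, and small-space environments have the same achievable sets (Corollary 2). These include every convex body defined by rational polynomial inequalities (Corollary 3).
- In the limit $\gamma\to1$, we characterize the sets of PSRs exactly (Theorem 4). There, PSRs are strictly more expressive than POMDPs (Corollary 5).

These are results about expressive power. The models we construct are very large, and we do not propose them as planning algorithms.

## 2 Background and Notation

We use the sup norm on feature vectors, and write $\mathrm{dist}$ for the corresponding Hausdorff distance. A *convex body* is a compact convex set with nonempty interior.

### Environments

An environment $\mathcal E$ has $A$ actions and $O$ observations. For each history $h$ and action $a$, it specifies observation probabilities $P(o\mid h,a)$ and a feature vector $f(h,a)\in\mathbb R^d$. The features are bounded. A policy is a mixture of infinite policy trees. The *achievable set* is

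$$K_\gamma(\mathcal E)=\Big\{\mathbb E_\pi\sum_{t\ge1}\gamma^{t-1}f(h_t,a_t)\ \Big|\ \pi\text{ a policy}\Big\}.$$

It is compact and convex. The optimal value for the reward $r^Tf$ is the maximum of $r^Tx$ over this set.

### POMDPs and PSRs

A PSR consists of matrices $T_{ao}\in\mathbb R^{k\times k}$ and $F_a\in\mathbb R^{d\times k}$, a normalization vector $u$, and a start state $q_1$. In state $q$, action $a$ yields features $F_aq$. Observation $o$ then has probability $u^TT_{ao}q$, and the next state is $T_{ao}q$ divided by that probability.

As in the convergence proof of Brantley et al., we require a compact convex set $S\ni q_1$ of valid states. For $q\in S$ we have $u^Tq=\sum_ou^TT_{ao}q=1$, and each $T_{ao}q$ is a nonnegative multiple of a point of $S$. The achievable set of a PSR is $\Phi q_1$.

A POMDP is a PSR in which $S$ is the probability simplex. This lets an observation depend on the whole transition. Making it depend only on the next state multiplies the number of states by $O$. A model is *rational* if all its parameters are.

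### Tame Environments

We call $\mathcal E$ *tame* if some Turing machine, given $(h,a,1^n)$, prints $P(\cdot\mid h,a)$ and $f(h,a)$ to accuracy $2^{-n}$, with $O(n)$ binary digits, using work space $o(\sqrt{|h|+n})$. The read-only input and write-only output do not count as work space.

We use two standard facts. Arithmetic, iterated sums, and iterated matrix products can be computed in space polylogarithmic in the input length, since they have uniform circuits of polylogarithmic depth (Borodin 1977). And when machines with outputs of polynomial length are composed, their space bounds add, up to a logarithmic term. In particular every rational PSR is tame, once we assign default values to histories of probability zero.

## 3 A Universal Successor Feature Set

**Theorem 1.** *Fix $d,A,O$ and rational discounts $\gamma,\gamma'\in(0,1)$. There is a rational POMDP $U$, with $d$ features and discount $\gamma'$, whose successor feature set $\Phi^U$ has the following property. If $\mathcal E$ is a tame environment with these $d,A,O$, and $K_\gamma(\mathcal E)$ has nonempty interior, then*

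$$K_\gamma(\mathcal E)=\mathrm{conv}\bigcup_j\Big[b_j+\sum_i\Phi^Uq_{ji}\Big]\tag{2}$$

*for finitely many rational vectors $b_j$ and nonnegative rational vectors $q_{ji}$. Consequently $K_\gamma(\mathcal E)$ is the achievable set of a rational POMDP with discount $\gamma'$ and one more state than $U$.*

Only the first step of the resulting POMDP depends on $\mathcal E$, apart from a rescaling of the features. The numbers of actions and observations at that step depend on $\mathcal E$, but the number of states does not. The proof also converts optimal policies of the POMDP into optimal policies of $\mathcal E$, for every nonzero reward vector.

Since rational PSRs are tame, Theorem 1 gives a characterization.

**Corollary 2.** *For a convex body $K$ and any rational $\gamma'\in(0,1)$, the following are equivalent:*

1. *$K$ is the achievable set of a rational POMDP with discount $\gamma'$;*
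2. *$K$ is the achievable set of a rational PSR with some rational discount;*
3. *$K$ is the achievable set of a tame environment with some rational discount.*

To prove Theorem 1, we let the agent announce the digits of the features it would collect in $\mathcal E$, and we pay whatever it announces. Three difficulties arise in keeping it honest.

First, a lie at step $n$ gains about $\rho^n$, for some fixed $\rho<1$. The expected fine must be larger than this, even though the audit takes time and must be checked with finitely many states. We make the audit take linear time and catch a lie with probability $2^{-O(\sqrt n)}$. We then spread its memory over enough hidden states that checking it costs an arbitrarily small exponential rate.

Second, exactness requires that honest agents pay nothing, while agents that stall forever must still be fined. So we take a deposit and refund it at the end of the audit.

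Third, features are vectors, and a fine under one reward is a bonus under another. We use the first backup to fix the agent's outcome approximately. All later fines point from that outcome toward the interior of the set.

The full proof is in Supplements A–D.

## 4 Special Cases

**Bayesian bandits.** Take two Bernoulli arms with independent uniform priors. After $i$ successes in $j$ pulls, an arm succeeds with probability $(i+1)/(j+2)$. Let the feature vector hold this probability in the coordinate of the arm pulled.

A run of $n$ successes has probability $1/(n+1)$, so the history–test matrix contains the infinite Hilbert matrix. No finite PSR predicts this environment. But it is tame, and its achievable set has interior: the two constant policies give distinct points with equal total reward, and switching arms when the first pull fails earns more. So a finite POMDP has exactly the same optimal value under every weighting of the arms.

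**Infinite gridworlds.** Consider noisy nearest-neighbor motion on $\mathbb Z^2$ from the origin, with a finite sensor alphabet. Suppose the probabilities and bounded features are rational, and computable in logarithmic space from the coordinates written in unary. The belief at time $t$ comes from a product of matrices of dimension $O(t^2)$, so the environment is tame.

**Prescribed shapes.** Call a convex body $K\subseteq[-1,1]^d$ *tame* if approximate membership can be decided in space $o(\sqrt n)$. That is, given $1^n$ and $x\in2^{-n}\mathbb Z^d\cap[-4,4]^d$, a machine must accept if $x$ is within $2^{-n}$ of $K$, and reject if $x$ is farther than $2^{1-n}$ from $K$.

**Corollary 3.** *Every tame convex body has the form (2), for a POMDP $U$ that depends only on $d$ and $\gamma'$. In particular, every convex body that is semialgebraic over $\mathbb Q$ is the achievable set of a rational POMDP.*

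For the second claim, scale the body into the cube. By quantifier elimination, "$x$ is within $t$ of $K$" is a fixed Boolean combination of polynomial inequalities in $(x,t)$, so the body is tame. Thus $\Phi q_1$ can be exactly a Euclidean ball.

**The hypotheses.** Neither hypothesis of Theorem 1 can simply be dropped. A single irrational point is not the achievable set of a rational POMDP, because constant policies have rational successor features. And the optimal value of a rational POMDP can be computed to $n$ bits in space $O(n^2)$ by depth-first search, so tameness cannot be weakened to computability. We do not know the exact space threshold.

## 5 The Long Run

The *limit set* of a model is the Hausdorff limit of $(1-\gamma)K_\gamma$ as $\gamma\to1$. It describes the achievable long-run average features.

A sequence $(K_s)$ in a metric space *makes $N$ changes of size $\epsilon$* if there are indices $s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N$ with $\mathrm{dist}(K_{s_i},K_{t_i})>\epsilon$ for each $i$. It *settles polynomially* if, for some $C$ and all $\epsilon\in(0,1/2]$, it makes at most $\epsilon^{-C}$ such changes. We place no bound on when the changes happen.

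**Theorem 4.** *Every PSR has a limit set. A convex body is the limit set of a rational PSR if and only if it is the limit of a computable sequence of rational polytopes that settles polynomially.*

For necessity, we express the long-run value as an optimal stopping problem whose terminal payoff is the infimum of the normalized discounted values. This separates the computation into a decreasing part and an increasing part, each of which can change only polynomially often.

For sufficiency, we build a PSR with two phases. In the first, the agent proves that a point belongs to some $K_s$. In the second, unending audits shrink its payoff to account for all later changes in the sequence. The proofs are in Supplements E and F.

**Corollary 5.** *Some rational PSR has a limit set, with nonempty interior, that is not the limit set of any rational POMDP.*

*Proof.* In a finite POMDP, the limit of the normalized discounted values exists (Rosenberg, Solan, and Vieille 2002). It equals the supremum of the long-run averages of deterministic finite-memory policies (Chatterjee, Saona, and Ziliotto 2022). For a rational POMDP these averages are computable, so the supremum can be computably approximated from below.

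Let $\omega>0$ be a noncomputable limit of a computable decreasing sequence of rationals. By Theorem 4, $[0,\omega]$ is the limit set of a rational PSR. But $\omega$ cannot be computably approximated from below. ∎

## 6 Related Work

Equation (1) and its contraction property are due to Brantley, Mehri, and Gordon (2021). Jaeger (2000) showed that linear predictive models describe processes that no finite hidden Markov model does. Corollaries 2 and 5 say when this extra power affects achievable sets. Asking a model to preserve values instead of predictions is in the spirit of value equivalence (Grimm et al. 2020), although our models also change the actions and observations.

Exact descriptions of value functions are known for MDPs (Lehrer, Solan, and Solan 2016; Dadashi et al. 2019) and for memoryless policies in POMDPs (Anderson and Montúfar 2026). Kirat and Kocyigit (2015) study when the convex hull of a self-affine set is a polytope, a question that corresponds to (1) with one observation. Earlier encodings of computation in partially observed systems prove hardness or undecidability (Papadimitriou and Tsitsiklis 1987; Condon and Lipton 1989; Madani, Hanks, and Condon 2003). Those reductions need to preserve a threshold, while ours must preserve every digit of the value for every reward.

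We borrow several tools. Paying a prover so that honesty is optimal is the idea behind rational proofs (Azar and Micali 2012). Our verifier uses the bisection argument of Savitch (1970), in the game form of Chandra, Kozen, and Stockmeyer (1981). Checking stacks with a padded free-group encoding follows Kambites (2009). Turning signed matrices into stochastic ones goes back to Turakainen (1969).

For the long run, existence of the limit under equicontinuity is in the line of Renault (2011), and Renault and Venel (2017) describe limit values by excessive functions. We give a direct proof because we need a formula that bounds the number of changes. Classifying real numbers by such changes is due to Zheng and coauthors (e.g., Zheng, Lu, and Bao 2006). The digit-spreading map in Supplement F is a one-sided version of the snowflake embedding of Assouad (1983).

## 7 Conclusion

With a rational discount, the finite Bellman equation for successor feature sets describes every small-space environment whose achievable set is full-dimensional. The rank of the environment is irrelevant, and PSRs add no full-dimensional sets to those of POMDPs. It follows that an exact representation for general successor feature sets must be able to describe all tame convex bodies. In the long run, PSRs do add sets, and the number of changes in a computable approximation determines which ones.

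We have not tried to minimize the universal POMDP. Its smallest possible size, and the exact space threshold in Theorem 1, remain open.

---

# Supplementary material

## A Digit games

We first move all the complexity of an environment into a rule about which moves are allowed.

A *format* consists of finite sets $X,Y$, a map $c:X\to\mathbb Q^d$, and a rational $\rho\in(0,1)$. In round $n$ the agent picks $x_n\in X$, and then nature draws $y_n\in Y$ uniformly. The payoff is $\sum_{n\ge1}\rho^nc(x_n)$.

A *rule* is a nonempty prefix-closed set $\mathcal L\subseteq(X\times Y)^*$ of *legal* plays such that:

- legality does not depend on nature's last move;
- every legal play has a legal one-round extension;
- $\mathcal L$ is decidable in space $o(\sqrt n)$.

Write $K(\mathcal L)$ for the set of expected payoffs of strategies, possibly randomized, that produce only legal plays. It is compact and convex.

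**Lemma A.1.** *Given $d,A,O$ and rational $\gamma$, there is a format such that every tame $\mathcal E$ with features in $[-1,1]^d$ has $K_\gamma(\mathcal E)=K(\mathcal L)$ for some rule $\mathcal L$.*

*Proof.* Choose a rational $\rho\in(\gamma,1)$ and an integer $M\ge4O/(1-\gamma/\rho)$. Let $Y=\{1,\dots,M\}$.

Given $(h,a)$, compute estimates $\tilde P(o)$ within $1/M$ of $P(o\mid h,a)$, and set $m_o=\lceil(\gamma/\rho)M\tilde P(o)\rceil+2$. These integers are positive, are at least $(\gamma/\rho)MP(o\mid h,a)$, and sum to at most $M$. Increase $m_1$ until they sum to $M$. Let $\tau_{h,a}:Y\to\{1,\dots,O\}$ be the nondecreasing map that takes each value $o$ exactly $m_o$ times.

We sample observations through these tables and correct by importance weights. With each $m_{o_i}$ computed at $(h_i,a_i)$, put

$$L_t=\prod_{i<t}\frac{M\,P(o_i\mid h_i,a_i)}{m_{o_i}},\qquad G_n=\sum_{t\le n}\gamma^{t-1}L_tf(h_t,a_t).$$

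Then $L_t\le(\rho/\gamma)^{t-1}$, so $\|G_n-G_{n-1}\|\le\rho^{n-1}$.

From $O(n)$-bit estimates of $P$ and $f$, a fixed algorithm computes $z_n=z_n(h_n,a_n)\in\mathbb Z^d$ with $\|G_n-\rho^nz_n\|\le\rho^n$. It uses space $o(\sqrt n)$, by the facts in Section 2. Set $z_0=0$ and $c_n=z_n-z_{n-1}/\rho$. The vector $c_n$ has a fixed denominator and norm at most $1+2/\rho$. It therefore lies in a finite set independent of $\mathcal E$. Also $\sum_n\rho^nc_n=\lim_nG_n$.

Let a move be a triple $(a,\tau,c)$ of an action, a table, and a vector from this finite set. A play determines a history through $o_n=\tau_n(y_n)$. Call the play legal if every announced table and vector is the one computed above. Each round can be checked separately from the input, so this is a rule.

A legal strategy defines a policy in $\mathcal E$: on seeing $o$, draw $y$ uniformly from $\tau^{-1}(o)$ and pass it to the strategy. A sequence $y_1,\dots,y_{t-1}$ then gets weight $\prod_{i<t}P(o_i\mid h_i,a_i)/m_{o_i}=M^{-(t-1)}L_t$. So the policy's successor features equal $\mathbb E\lim G_n$, the strategy's payoff. Conversely, every policy arises from a legal strategy that looks only at the observations. ∎

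**Lemma A.2.** *Given $d$, there is a format such that every tame convex body in $[-1,1]^d$ equals $K(\mathcal L)$ for some rule $\mathcal L$.*

*Proof.* Take $X=\{-4,\dots,4\}^d$, $c(x)=x$, $\rho=1/2$, and $Y$ a singleton. Call a play legal if the membership machine accepts each nonempty partial sum $\sum_{i\le n}2^{-i}x_i$ at precision $n$.

Suppose the $n$th partial sum is within $2^{1-n}$ of some $x\in K$. This holds for $n=0$ and every $x\in K$. Moving to a point of $2^{-n-1}\mathbb Z^d$ nearest to $x$ takes an integer digit of norm at most $4.5$, and the new sum is accepted. So legal plays can be extended, and every $x\in K$ is the payoff of one. Conversely, the payoff of an infinite legal play lies in $K$, since $K$ is closed. ∎

## B Linear machines

A *linear machine* has a finite control and finitely many rational registers. At each step the agent picks a symbol from a finite set. Nature then draws a symbol from a fixed rational distribution, independently of the past, and the agent sees it. The control state and these two symbols determine the next control state, a linear update of the registers, and a payoff that is linear in the registers. All coefficients are rational.

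The machine is *decaying* if there are $C$ and $\xi<1$ such that any $t$ consecutive updates, from any control state, compose to a map of norm at most $C\xi^t$. Write $\Psi(v)$ for the set of expected total payoffs from configuration $v$.

**Lemma B.1.** *For every decaying linear machine and rational $\gamma'\in(0,1)$, there is a rational POMDP with discount $\gamma'$ such that each $\Psi(v)$ equals $\Phi q$ for a nonnegative rational vector $q$. The POMDP has an absorbing state with zero features.*

*Proof.* Make one copy of the registers for each control state. A configuration is then a vector $v\in\mathbb Q^D$, and updates and payoffs are matrices that depend only on the two symbols. Choose $b$ so that every product of $b$ updates has $\ell_1$ operator norm at most $\gamma'$.

An action $a$ of the POMDP is a strategy tree for $b$ steps. An observation $o$ is a list of $b$ symbols of nature, drawn from their usual distribution regardless of the state. Let $\gamma'N_{ao}$ be the resulting product of updates, and let $H_a$ be the expected payoff matrix over the block.

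Use $2D$ states and an absorbing state. Given $(a,o)$, move among the $2D$ states according to

$$\begin{pmatrix}N_{ao}^+&N_{ao}^-\\N_{ao}^-&N_{ao}^+\end{pmatrix},$$

where the superscripts denote entrywise positive and negative parts. Its columns sum to at most 1, and we send the remaining mass to the absorbing state. Set $F_a=(H_a,-H_a,0)$ and $q=(v^+,v^-,0)$.

The difference between the two halves of the state vector evolves by $N_{ao}$, and discounting restores the factor $\gamma'$. So policies correspond to strategies with the same expected payoff. ∎

## C Universality: key step

The key step is an audit that a decaying linear machine can run.

**Lemma C.1.** *Fix a finite alphabet $\Sigma$ and a rational $\lambda\in(0,1)$. There are a decaying linear machine and constants $\kappa\in\mathbb N$, $\zeta>0$, $\xi<1$, and $C_0$ with the following behavior.*

*The machine reads a word $w\in\Sigma^n$, one letter per step, with a signal marking the last letter. It then runs an audit until the agent says "stop." Its only payoff is a scalar at that step, which we write as $\lambda^n(1-Z)$. If the agent never stops, set $Z=1$.*

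*For every $\mathcal L\subseteq\Sigma^*$ decidable in space $o(\sqrt n)$, there are an initial configuration and constants $n_1,C_1$ such that, for $n\ge n_1$:*

1. *Either $Z=0$ or $Z\ge\zeta$. If $Z=0$, the audit lasts exactly $\kappa n$ steps.*
2. *$\lambda^nZ\le C_1\xi^n$.*
3. *If $w\in\mathcal L$, the agent can guarantee $Z=0$.*
4. *If $w\notin\mathcal L$, every strategy has $\Pr(Z\ne0)\ge2^{-C_0\sqrt n}$.*

We prove the lemma in three parts.

### The verifier

Fix a universal Turing machine. On an input $\mathtt p\#w$ of length $N$, it simulates program $\mathtt p$ on $w$, and we limit it to $\lceil\sqrt N\rceil$ work cells. Simulation costs a factor depending on $\mathtt p$ in space, plus $O(\log N)$. So if $\mathtt p$ decides $\mathcal L$ in space $o(\sqrt n)$, then for large $n$ the universal machine accepts exactly when $w\in\mathcal L$.

Encode its configurations, including the input head position, by strings of $s=O(\sqrt N)$ bits. Arrange that there is one accepting configuration. Make halting configurations, malformed strings, and attempts to exceed the space limit fixed points of the successor map. The machine then accepts exactly when $2^s$ steps lead from the initial configuration to the accepting one.

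The verifier holds a claim that $2^j$ steps lead from one given configuration to another, starting with $j=s$. It asks the agent for the midpoint. It then tosses a fresh coin to choose which half to keep. At $j=0$ it checks the single step itself.

If the first claim is true, the agent can guarantee acceptance. If a claim is false, at least one of its halves is false. So a false first claim is rejected with probability at least $2^{-s}$.

The verifier runs in time $O(N)$ on a multitape machine. Computing $s$ takes linear time, and bisection takes $O(s^2)$. The last check finds one input letter by a binary countdown, in amortized linear time.

Replace each tape by two stacks with bottom markers. We obtain a machine with a fixed number $J$ of stacks, which starts with its input on one of them. At each step it reads one symbol from the agent and one coin, and pushes or pops at most once per stack. It halts within $\kappa_0N$ steps, with only the bottom markers left.

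### Checking the stacks

Let $m$ be a large integer, to be chosen later. Keep up to $3m$ top symbols of each stack in a buffer in the finite control. Every $m$ steps there is a checkpoint, at which we make the following transfers:

- A buffer with more than $2m$ symbols pushes its lowest $m$ symbols, as a block, onto an external stack.
- A buffer with fewer than $m$ symbols and no bottom marker pops a block.

Reading the input requires only pushes.

We do not store the external stacks. Instead, the agent announces each popped block, and we check its announcements. Write blocks in binary, and treat each bit position as a separate binary stack. For each binary stack, keep an element $W$ of the free group on $g_0,g_1,e$, initially the identity. Multiply $W$ on the right

- by $g_b$ to push bit $b$;
- by $g_b^{-1}e$ to pop an announced bit $b$;
- by $e^{-1}$ to *erase*.

At a checkpoint the agent may order an erase on all bit positions of one external stack. This is allowed only when that stack is due for a pop, or after the verifier has halted. An erase postpones all transfers, and pauses the verifier, until the next checkpoint. No transfers occur after halting. Thus each $W$ changes at most once every $m$ steps.

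*Honest play.* An honest agent erases the trailing $e$'s before each pop and at the end. Every $W$ then finishes at the identity. The agent uses one erase per popped block, so it needs at most $(J+1)\kappa_0N+O(m)$ steps in total. Put $\kappa=2(J+1)\kappa_0+1$, which does not depend on $m$. For large $n$ we have $N\le2n$, so the agent can finish, wait, and stop at step exactly $\kappa n$.

*Dishonest play.* We claim that if $W$ finishes at the identity, all its announced bits were correct. Group each pop with the erases before it, so that it multiplies $W$ by $e^{-j}g_b^{-1}e$ for some $j\ge0$.

After each push or pop, the reduced word of $W$ has one of two forms. Either it has only positive letters, or its last letter of the form $g_b^{-1}$ is followed by a positive word beginning with $e$. To see this, check the three cases:

- A push appends a letter without cancellation.
- A pop applied to a word ending in $g_be^j$ replaces that suffix by $e$.
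- Any other pop leaves a word ending in a new $g_b^{-1}e$.

None of these operations, and no final erase, removes a letter $g_b^{-1}$ that is already present. So if $W$ finishes at the identity, the third case never occurred. The $g$-letters of $W$ then always spelled the true stack, and each pop matched its top bit. This proves the claim.

The free group on three generators embeds in the free group on two, and hence in $SL_2(\mathbb Z)$ (Sanov 1947). Regard each $W$ as an integer matrix. When the agent stops, define

$$\mathrm{Err}=\mathbf 1[\text{the verifier has not accepted}]+\sum_W\|W-I\|_F^2.$$

This is a nonnegative integer, and it vanishes only after a faithful accepting run of the verifier.

Given the control state, $\mathrm{Err}$ is linear in the monomials of degree at most 2 in the entries of the individual matrices $W$. These monomials evolve linearly. Their update is the identity between checkpoints, and has $\ell_1$ operator norm at most an absolute constant $\Lambda\ge1$ at a checkpoint.

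### The score

Choose a rational $\sigma\in(0,1)$ with $\lambda\sigma^{-2\kappa}<1$. Then choose $m$ with $\sigma\Lambda^{1/m}<1$. After $n$ letters and $\ell$ audit steps, let $\chi=\sigma^{\ell-\kappa n}$. If the agent stops at step $\ell$, define

$$Z=(1-\chi)^2+\chi\,\mathrm{Err},\qquad\text{so that}\qquad\lambda^n(1-Z)=\lambda^n\big(2\chi-\chi^2-\chi\,\mathrm{Err}\big).$$

As registers, use $\lambda^n\chi^2$ and the products of $\lambda^n\chi$ with the monomials above, including the constant monomial. The payoff is linear in them. They are cleared when the agent stops.

The growth rates of the registers per input letter are at most $\lambda\sigma^{-2\kappa}$ and $\lambda\sigma^{-\kappa}\Lambda^{1/m}$. Per audit step they are at most $\sigma^2$ and $\sigma\Lambda^{1/m}$. All four rates are below 1, so the machine is decaying. The same bounds, with $Z\le1+\chi^2+\chi\,\mathrm{Err}$, give property 2.

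The machine does not depend on $\mathcal L$. Its initial configuration does: we preload $\mathtt p\#$ onto the input stack, with $n=\ell=0$.

If $\ell\ne\kappa n$, then $Z\ge(1-\sigma)^2$. If $\ell=\kappa n$, then $Z=\mathrm{Err}$. This gives property 1 with $\zeta=(1-\sigma)^2$. Honest play gives property 3. Finally, $Z=0$ requires a faithful accepting run, and coins seen during pauses only randomize the agent. So the verifier's rejection probability gives property 4. ∎

## D Universality: rest of the proof

Fix a format. We construct $U$ so that (2) holds for every $K=K(\mathcal L)$ with nonempty interior. Equation (2) is preserved by positive rational scaling, so Lemmas A.1 and A.2 then give Theorem 1 and Corollary 3.

### The machine

Choose rationals $p,\lambda\in(0,1)$ with

$$\rho<(1-p)\lambda.\tag{3}$$

Take the machine of Lemma C.1 with $\Sigma=X\times Y$. We combine it with the digit game, starting after some round $n_0$ and using some direction $g\in\mathbb Q^d$.

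In round $n>n_0$, the agent picks $x_n$ and receives $\rho^n(1-p)^{-(n-n_0-1)}c(x_n)$. Nature draws $y_n$, and the audit machine reads $(x_n,y_n)$. Then, with probability $p$, the digit game ends and an audit begins.

At the start of the audit, the agent receives $-\lambda^ng$. If it stops, it receives $\lambda^n(1-Z)g$. Its net payoff from the audit is $-\lambda^nZg$, whether or not it stops.

This is a decaying linear machine. It uses $d$ copies of the audit registers, multiplied by the coordinates of $g$. It also uses registers for $\lambda^ng$ and for the weight of the current digit. These last registers decay during the digit game, by (3), and are cleared when the audit begins.

The values of $n_0$, $g$, and the program enter only through the initial configuration. So the machine depends only on the format. Let $U$ be the POMDP that Lemma B.1 assigns to it.

### The first backup

Choose a rational point $z$ and $R>0$ with $z+[-R,R]^d\subseteq K$. Let $n_0\ge n_1$ be large.

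Let $j$ range over the deterministic legal strategies for the first $n_0$ rounds, and let $b_j$ be the expected payoff of $j$ in those rounds. For $i\in Y^{n_0}$, let $v_{ji}$ be the configuration in which the audit machine has read the play determined by $(j,i)$, with direction

$$g=b_j-z.$$

We will show that

$$K=\mathrm{conv}\bigcup_j\Big[b_j+|Y|^{-n_0}\sum_i\Psi(v_{ji})\Big].\tag{4}$$

By Lemma B.1, this has the form (2).

Fix $j$ and a strategy from each $v_{ji}$. Suppressing audits gives a strategy for the digit game, possibly randomized and possibly illegal. Let $x$ be its expected payoff. Round $n$ is reached with probability $(1-p)^{n-n_0-1}$, which cancels the extra factor in its weight. So the corresponding point on the right of (4) is

$$x-\theta(b_j-z),\qquad\theta=\sum_{n>n_0}p(1-p)^{n-n_0-1}\lambda^n\,\mathbb EZ_n.\tag{5}$$

Here $Z_n$ is the score when the audit follows round $n$.

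A legal strategy with honest audits has $\theta=0$. So $K$ is contained in the right side of (4).

For the reverse inclusion, let $N>n_0$ be the first illegal round, with $N=\infty$ if there is none. Let $x'\in K$ be the payoff of a strategy that agrees with ours before round $N$ and plays legally from then on. For a constant $C$ depending only on the format,

$$\|x-x'\|\le C\,\mathbb E\rho^N,\qquad\|x'-b_j\|\le C\rho^{n_0}.$$

By Lemma C.1, with the integrand taken to be zero when $N=\infty$,

$$p\zeta\,\mathbb E\Big[((1-p)\lambda)^N2^{-C_0\sqrt N}\Big]\le\theta\le C_1\xi^{n_0}.$$

None of the constants depends on $n_0$. So by (3) we can choose $n_0$ such that, for all strategies,

$$\|x-x'\|\le R\theta/3,\qquad\|x'-b_j\|\le R/3,\qquad\theta\le1.$$

If $\theta=0$, the point (5) is $x'\in K$. Otherwise it equals

$$(1-\theta)x'+\theta\Big[z+(x'-b_j)+\frac{x-x'}{\theta}\Big].$$

The bracketed point is within $2R/3$ of $z$, so (5) lies in the interior of $K$. This proves (4).

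An interior point is not optimal for any nonzero reward vector. So optimal strategies have $\theta=0$, and are legal almost surely. Lemma A.1 converts them to optimal policies in $\mathcal E$.

Finally, we turn (2) into a POMDP. Add a start state to $U$, at which action $j$ has features $b_j$. It produces observation $i$ and next state $s$ with probability $\eta[q_{ji}]_s$, for a small rational $\eta>0$. The remaining mass goes to the absorbing state. Multiply the features of $U$ by $1/(\gamma'\eta)$. To have one action set, use pairs of an index $j$ and an action of $U$, and ignore the unused component. The achievable set is the right side of (2). ∎

## E The long run: existence and necessity

### A formula for the limit

Fix a PSR. Let $\Omega$ be the compact set of pairs $(r,q)$ with $\|r\|_1=1$ and $q\in S$. Let $v_\gamma(r,q)$ be $1-\gamma$ times the optimal value for reward vector $r$ from state $q$.

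The normalized successor feature matrices of all policies are uniformly bounded on $S$, and hence as linear maps on its span. So the functions $v_\gamma$ are uniformly bounded and uniformly Lipschitz on $\Omega$.

For a bounded function $w$ on $\Omega$, define

$$(\mathcal Pw)(r,q)=\max_a\mathbb E[w(r,q')\mid q,a],$$

where $q'$ is the next state. The operator $\mathcal P$ preserves continuity, because the homogeneous extension of a continuous function on $S$ is continuous on the cone over $S$. Call $w$ *excessive* if $w\ge\mathcal Pw$.

Put $G_0w=w$ and $G_{t+1}w=\max(w,\mathcal PG_tw)$. The functions $G_tw$ increase to $\hat w$, the least excessive function above $w$. If $w$ is continuous, then $\hat w$ is lower semicontinuous. Each $G_t$ is nonexpansive in the sup norm and acts separately for each $r$, so it preserves Lipschitz bounds in $r$.

Define

$$\psi_s=\min_{0\le\gamma\le1-2^{-s}}v_\gamma,\qquad\psi=\inf_s\psi_s.$$

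These functions are uniformly Lipschitz, so $\psi_s$ decreases uniformly to $\psi$.

**Lemma E.1.** *As $\gamma\to1$, $v_\gamma$ converges uniformly to $\hat\psi$.*

*Proof.* The Bellman equation gives $v_\gamma\ge\mathcal Pv_\gamma-O(1-\gamma)$. So every uniform limit point is excessive. It is also at least $\psi$, and hence at least $\hat\psi$.

For the other direction, fix $\beta\in[1-2^{-s},1)$. The upper semicontinuous function $v_\beta-\hat\psi$ attains its maximum $\delta$ at some $\omega\in\Omega$. Follow a stationary $\beta$-optimal policy from $\omega$. At times $t=0,1,\dots$, let $\varrho_t$ be the expected reward and let $a_t$ be the expectation of $v_\beta$. Then

$$a_t=(1-\beta)\varrho_t+\beta a_{t+1}.$$

Since $v_\beta\le\hat\psi+\delta$ and $\hat\psi$ is excessive, $a_t\le\hat\psi(\omega)+\delta=a_0$. So for every $\gamma\le\beta$,

$$(1-\beta)\sum_{t\ge0}\gamma^t(\varrho_t-a_0)=(\beta-\gamma)\sum_{t\ge1}\gamma^{t-1}(a_0-a_t)\ge0.$$

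Thus $v_\gamma(\omega)\ge a_0\ge\psi(\omega)+\delta$ for all such $\gamma$. It follows that $\delta\le\|\psi_s-\psi\|_\infty$, which tends to zero.

Every limit point is therefore $\hat\psi$, and the Arzelà–Ascoli theorem completes the proof. ∎

Uniform convergence of support functions is Hausdorff convergence. So the limit set $K$ exists, and its support function is $\hat\psi(\cdot,q_1)$.

### Counting changes

Now suppose the PSR is rational. Set $h_s(r)=(G_s\psi_s)(r,q_1)$. These functions are uniformly Lipschitz and converge uniformly to the support function of $K$. They are computable uniformly in $s$, since they involve finitely many rational states and discounts bounded away from 1.

A bounded, monotone, uniformly Lipschitz sequence of functions on a bounded finite-dimensional set settles polynomially. Indeed, each change of size $\epsilon$ moves its value by at least $\epsilon/2$ at some point of a fixed net of size $\mathrm{poly}(1/\epsilon)$. At each point this can happen only $O(1/\epsilon)$ times.

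Apply this fact to $(\psi_s)$. It splits the indices into $\mathrm{poly}(1/\epsilon)$ intervals, on each of which $\psi_s$ stays within $\epsilon/4$ of its first value $\psi_{s_0}$. On such an interval, $h_s$ is within $\epsilon/4$ of $(G_s\psi_{s_0})(\cdot,q_1)$. The latter sequence is increasing in $s$, so the same fact bounds its changes of size $\epsilon/2$. Each boundary between intervals accounts for at most one more change. Hence $(h_s)$ settles polynomially.

Suppose $K$ has interior. After a rational translation, it contains $[-R,R]^d$ for a rational $R>0$. Put

$$K_s'=\{x\mid r^Tx\le\max(h_s(r),R)\text{ whenever }\|r\|_1=1\}.$$

These sets are uniformly bounded, and $K_s'\subseteq(1+\|h_s-h_t\|_\infty/R)K_t'$. The same comparison applies to $K$ and its support function. So $(K_s')$ converges to $K$ and settles polynomially.

Using a fine rational net of directions, compute a rational polytope $K_s$ within $2^{-s}$ of $K_s'$. This error is below $\epsilon/4$ for all but $O(\log(1/\epsilon))$ indices, so $(K_s)$ also settles polynomially. This proves necessity in Theorem 4.

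## F The long run: sufficiency

Let a convex body $K$ be the limit of a computable sequence $(K_s)$ of rational polytopes that settles polynomially. Adding a constant to the features translates the limit set. So we may assume $[-R,R]^d\subseteq K$, with $R>0$ rational.

Call $\mathcal C\subseteq[-1,1]^D$ *enforceable* if it contains $0$ and is the solution set of a computable list of non-strict rational linear inequalities.

### Factoring the body

**Lemma F.1.** *There are an enforceable $\mathcal C\subseteq[-1,1]^D$ and a bounded, computably enumerable $\mathcal Y\subseteq\mathbb Q^{d\times D}$ such that $K$ is the closed convex hull of $\{Y\alpha\mid Y\in\mathcal Y,\ \alpha\in\mathcal C\}$.*

*Proof.* For $s\le t\le\infty$, let $\Delta(s,t)$ be the diameter of $\{K_i\mid s\le i\le t\}$. Put $\beta_s=1-\Delta(s,\infty)/R$. Then $\beta_s\to1$ and $|\beta_s-\beta_t|\le\Delta(s,t)/R$. Also $K_s\subseteq(2-\beta_s)K$, so $\beta_sK_s\subseteq K$ whenever $\beta_s\ge0$.

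We will label each index by a vector so that labels far apart allow $\beta_s$ to differ. Choose an integer $p$ larger than the settling exponent, and define

$$\tau_s=\max_{s_0<\dots<s_l\le s}\sum_i\mathrm{dist}(K_{s_i},K_{s_{i+1}})^p.$$

This is a computable nondecreasing sequence of rationals. Grouping the terms by dyadic size shows that it stays below some integer $\tau^*$. Moreover $\tau_t-\tau_s\ge\Delta(s,t)^p$.

Deal the binary digits of $\tau_s/\tau^*$ cyclically into $4p$ lists, using the terminating expansion when there is a choice. Read each list as a base-4 fraction. This gives a computable sequence of rational vectors $\nu_s\in[0,1]^{4p}$. It converges, because each binary digit of a nondecreasing bounded sequence is eventually constant.

Suppose the expansions for $s<t$ first differ at digit $j$. Then $\Delta(s,t)^p\le\tau^*2^{1-j}$, while some coordinate of $\nu_s-\nu_t$ has size at least $\frac23\,4^{-\lceil j/(4p)\rceil}$. If the expansions agree, then $\Delta(s,t)=0$. So for some constant $L$,

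$$|\beta_s-\beta_t|\le L\|\nu_s-\nu_t\|_2^2.$$

Discard finitely many indices so that $L\|\nu_s-\nu_t\|_2^2\le1/2\le\beta_s$ for all remaining $s,t$. The quadratic

$$Q_s(\nu)=\beta_s-L\|\nu-\nu_s\|_2^2$$

then satisfies $0\le Q_s(\nu_t)\le\beta_t$ for every $t$, and $Q_s(\nu_s)=\beta_s$.

Let the integer $B$ bound the coefficients of all these quadratics. Put $D=4p+2$ and $\varphi_s=B\,(1,\nu_s,\|\nu_s\|_2^2)$. Define

$$\mathcal C=\{\alpha\in[-1,1]^D\mid0\le\varphi_s^T\alpha\le1-\Delta(s,t)/R\text{ for all }s\le t<\infty\},$$

$$\mathcal Y=\{x\varphi_s^T\mid x\text{ a vertex of }K_s\}.$$

Each $Y\alpha$ is a vertex of some $K_s$ times a factor in $[0,\beta_s]$, so it lies in $K$. Taking $\alpha$ to be the coefficient vector of $Q_s/B$ gives every vertex of $\beta_sK_s$. Since $\beta_sK_s\to K$, the lemma follows. ∎

We describe the next two PSRs by a finite control and bounded registers, one of which is the constant 1. Each transition either has a constant probability and updates the registers linearly, or has a probability linear in the registers and resets them to constants. In both cases the unnormalized update is linear. With one copy of the registers per control state we obtain a PSR, whose set $S$ is the closed convex hull of the reachable configurations.

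### Enforcing infinitely many inequalities

**Lemma F.2.** *Every enforceable set $\mathcal C$ is the limit set of a rational PSR.*

*Proof.* Represent points of $[-1,1]^D$ as $\sum_n2^{-n}x_n$, with digits $x_n\in\{-1,1\}^D$. Call a digit string *refuted* if one of the listed inequalities fails for all its continuations. Refuted strings can be enumerated. An infinite string represents a point outside $\mathcal C$ exactly when it has a refuted prefix.

Let $\mathcal L$ contain a string of length $n$ if the first $\log_2n$ steps of the enumeration print none of its prefixes. This language is decidable in logarithmic space. By compactness, for every $\epsilon>0$ and all large $N$, every continuation of a length-$N$ string in $\mathcal L$ represents a point within $\epsilon$ of $\mathcal C$.

*The PSR.* Apply Lemma C.1 to $\mathcal L$, with $\lambda=1/2$. The PSR runs in episodes, in which the agent announces digits. After each digit $n\ge n_1$, an audit begins with probability $1/4$. Coins are shown only during audits.

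Digit $n$ pays $2^{-n}x_n$ divided by the probability of reaching it. So an episode's total absolute payoff is bounded, and its expected payoff is the point represented by the agent's digit sequence.

The audit pays nothing. When the agent stops, the process dies with probability $\eta\lambda^nZ$, where $\eta\le\min(1,1/C_1)$ is a positive rational. After death all payoffs are zero. Otherwise a new episode begins. With one more register for $\lambda^n$, the death probability is linear in the registers, so this is a rational PSR.

An honest episode has mean length $\bar\ell=(1+\kappa)(n_1+3)$. Define the features to be $\bar\ell$ times the payoffs. An agent that repeatedly announces a point of $\mathcal C$, and answers audits honestly, never dies. By the renewal-reward theorem, its long-run average is that point. So $\mathcal C$ is contained in the limit set.

*The reverse inclusion.* Fix a small $\epsilon>0$. Choose $N$ as above, and large enough that the number $n$ of digits in an episode satisfies $\mathbb E[(1+\kappa)n\,\mathbf 1_{n\le N}]\ge\bar\ell-\epsilon$. Put

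$$\pi_0=\min\Big(\frac{\epsilon}{(1+\kappa)N},\ \Pr(n=N)\,2^{-C_0\sqrt N}\Big).$$

Fix a deterministic policy. Call an episode *risky* if, given the history at its start, the event $\{n\le N,\ Z\ne0\}$ has probability at least $\pi_0$. A risky episode is the last one with probability at least $\pi_0\eta\lambda^N\zeta$, counting audits that never stop. So the expected number of risky episodes is $O_\epsilon(1)$.

In any other episode, the first $N$ planned digits lie in $\mathcal L$, by property 4 of Lemma C.1. Its expected payoff is therefore within $\epsilon$ of $\mathcal C$. By property 1, its length truncated at $(1+\kappa)N$ has mean at least $\bar\ell-2\epsilon$. Summing truncated lengths, the expected number $M_T$ of such episodes begun by time $T$ satisfies

$$M_T(\bar\ell-2\epsilon)\le T+(1+\kappa)N.$$

The expected payoff up to time $T$ is within $\epsilon M_T+O_\epsilon(1)$ of $M_T\mathcal C$. Since $\mathcal C$ is convex and contains 0, the average features up to time $T$ are within $O(\epsilon)+O_\epsilon(1/T)$ of $\mathcal C$.

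Normalized discounted features are mixtures of these averages, with weights $(1-\gamma)^2T\gamma^{T-1}$. They are therefore within $O(\epsilon)+O_\epsilon(1-\gamma)$ of $\mathcal C$, uniformly over policies. Let $\gamma\to1$ and then $\epsilon\to0$. ∎

### Putting the phases together

Take $\mathcal Y$ and $\mathcal C$ from Lemma F.1. Let $\mathcal W$ be the vertex set of a rational cube containing $\mathcal Y$. Consider the nonzero vectors $n\in\mathbb N^{\mathcal W}$ for which

$$\bar W(n)=\frac{\sum_Wn_WW}{\sum_Wn_W}\in\mathcal Y.$$

They form a computably enumerable set, and every element of $\mathcal Y$ arises this way. By Matiyasevich (1970), every computably enumerable set is Diophantine. So there is an integer polynomial $H$ such that $n$ is in this set exactly when $H(n,n')=0$ for some vector $n'$ of natural numbers.

In the first phase the features are zero. The coordinates of $(n,n')$ are counters that start at zero. At each step the agent increments one counter or *commits*. If it commits when the counters sum to $t$, then:

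- for each $W\in\mathcal W$, with probability $\eta2^{-t}n_W$, the second phase begins with hidden matrix $W$;
- with probability $\eta2^{-t}B'H(n,n')^2\sum_Wn_W$, the process dies;
- otherwise the counters are reset.

Here $B'$ is a large integer, and the rational $\eta>0$ is small enough that these probabilities sum to at most 1. Besides the constant register, we keep $2^{-t}$ times each monomial in the counters up to the required degree. These registers are bounded and evolve linearly.

The second phase runs the PSR of Lemma F.2 and multiplies its features by $W$. The agent sees which phase it is in, but never observes $W$. The whole process is a rational PSR.

Condition on leaving the first phase at a particular commit. The normalized discounted features from then on have expectation

$$\frac{\bar W(n)\,\alpha}{1+B'H(n,n')^2},$$

where $\alpha$ is within $o(1)$ of $\mathcal C$ as $\gamma\to1$, uniformly over policies.

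If $H(n,n')=0$, this point is within $o(1)$ of $K$, by Lemma F.1. Otherwise the denominator exceeds $B'$. For large enough $B'$, the point is then within $o(1)$ of $[-R,R]^d\subseteq K$. Averaging over commits and discounting for the delay preserve this conclusion, since $K$ is convex and contains 0. So the limit set is contained in $K$.

Conversely, fix $Y\in\mathcal Y$ and $\alpha\in\mathcal C$. The agent can repeat a commit with $\bar W(n)=Y$ and $H(n,n')=0$. It then enters the second phase almost surely, where it announces $\alpha$ honestly. So $Y\alpha$ is in the limit set. That set is closed and convex, so by Lemma F.1 it equals $K$. This completes the proof of Theorem 4. ∎
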